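\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{1\left(#1\right)}

\title{Structured Prediction: From Sign Patterns\\ to a Short Proof of the Random-Output Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured predictor can be trained by maximizing its loss over a few random outputs. The main theorem of Honorio and Jaakkola \cite{HJ} bounds the Gibbs decoder distortion by this sampled loss, using PAC-Bayes, Rademacher and VC arguments. We give a short proof that needs only Markov's inequality, Hoeffding's inequality and an elementary count of sign patterns. The theorem cannot be proved as printed, because it is false for some parameters. We determine exactly the parameters for which its assumptions imply its conclusion. For all of these we prove the bound with the original constants and number of draws, and for each of the others we construct a counterexample. The proof also shows that, in the valid range, the right-hand side of the bound is at least one with high probability.
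\end{abstract}

\section{Introduction}

Parsing, tagging and segmentation all require choosing one output from exponentially many candidates. Margin-based training \cite{Taskar} maximizes a loss over all the candidates, which is often intractable. Zhang et al.\ \cite{Zhang14,Zhang15} used randomly generated candidates instead, and Honorio and Jaakkola \cite{HJ} proposed a generalization bound for that method. We recall their setting and then describe our results.

Let $S=((x_i,y_i))_{i=1}^n$, with $n\ge2$, be drawn i.i.d.\ from a distribution $D$. An input $x$ has a set $\Y(x)$ of feasible outputs, and $y_i\in\Y(x_i)$. The feature vector $\phi(x,y)\in\R^k\setminus\{0\}$ counts occurrences of parts, so its entries are nonnegative integers. We write $\PS(x)$ for the set of coordinates at which $\phi(x,y)$ is nonzero for some $y\in\Y(x)$. The integers $\ell$ and $r$ always satisfy
\[
\Big|\bigcup_{i}\PS(x_i)\Big|\le\ell,\qquad |\Y(x_i)|\le r\quad\text{for all }i.
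\]

A parameter $w\in\W\subseteq\R^k\setminus\{0\}$ defines a decoder $f_w(x)$, which maximizes the score $\phi(x,y)\cdot w$ over $y\in\Y(x)$. Errors are measured by a distortion $d$ with values in $[0,1]$. Let $Q(w)$ be the Gaussian with identity covariance and mean $w\sqrt{2\log(2n\ell/\norm{w}_2^2)}$. The \emph{Gibbs decoder distortion} \cite{McAllester} is
\[
L(Q(w),D)=\E_{(x,y)\sim D}\,\E_{w'\sim Q(w)}\big[d(y,f_{w'}(x))\big].
\]

Put $\Delta_i(y')=\phi(x_i,y_i)-\phi(x_i,y')$. The Hamming distance and the margin of \cite{HJ} are $\norm{\Delta_i(y')}_1$ and $\Delta_i(y')\cdot w$. The loss of a candidate $y'$ is
\[
v_i(y',w)=d(y_i,y')\;\ind{\norm{\Delta_i(y')}_1-\Delta_i(y')\cdot w\ge0}.
\]
Given sets $T(w,x_i)$ of candidates drawn from a proposal distribution $R(w,x_i)$ on $\Y(x_i)$, the \emph{sampled loss} is
\[
\Lh(w)=\frac1n\sum_{i=1}^n\ \max_{y'\in T(w,x_i)}v_i(y',w).
\]
Theorem~2 of \cite{HJ} asserts that, under three assumptions on the proposal, $L(Q(w),D)$ is at most $\Lh(w)$ plus small error terms, for all sparse $w$ at once.

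Our proof rests on one observation: the sampled loss is close to $1$, while $L(Q(w),D)\le1$ always. There is therefore no need to analyze the Gaussian perturbation, or to compare $S$ with $D$.

We depart from the printed statement in one respect, and the departure is forced. One inequality in the original proof is reversed, and the statement itself is false (Claim~\ref{clm:false}). Theorem~\ref{thm:main} proves the bound for the parameters that we call \emph{admissible}, and Theorem~\ref{thm:sharp} gives a counterexample for every other parameter. Theorem~\ref{thm:main} also covers every instance in which the estimate obtained from the faulty step happens to be true.

\section{From Sign Patterns to the Maximum Loss Over Random Structured Outputs}

This section states the assumptions, the published bound and our two theorems. The assumptions are those of \cite{HJ}. Each is required for all $i$ and all $w\in\W$, with $y'\sim R(w,x_i)$.

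\begin{assumption}[Maximal distortion]\label{asm:dist}
For a fixed $\beta\in[0,1)$, we have $\P[d(y_i,y')=1]\ge1-\beta$.
\end{assumption}

\begin{assumption}[Low norm]\label{asm:norm}
With $\mu(z)=z/\norm{z}_1$ for $z\neq0$ and $\mu(0)=0$, we have
\[
\norm{\E[\mu(\Delta_i(y'))]}_2\le\frac1{2\sqrt n}\le\frac1{2\norm{w}_2}.
\]
\end{assumption}

\begin{assumption}[Linearly inducible ordering]\label{asm:order}
The proposal $R(w,x_i)$ depends on $w$ only through the ordering of $\Y(x_i)$ by the scores $\phi(x_i,\cdot)\cdot w$.
\end{assumption}

We let an ordering record ties. This includes the strict orderings of \cite{HJ}, as well as any fixed rule for breaking ties.

The number $n'$ of draws per training sample depends on $w$. With natural logarithms and $1/\log(1/0)=0$, define
\[
M=\max\Big(\frac1{\log(1/\beta)},\,32\norm{w}_2^2\Big),\qquad
n'=\Big\lceil\frac{M\log n}{2}\Big\rceil,\qquad
\rho=e^{-1/M}=\max\Big(\beta,\,e^{-1/(32\norm{w}_2^2)}\Big).
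\]
Thus $\rho^{n'}\le\sqrt{1/n}$. For each $w$, the set $T(w,x_i)$ consists of $n'$ draws from $R(w,x_i)$, and all $nn'$ draws are independent. Parameters that induce the same orderings on all training inputs, and have the same $n'$, share their sets. This is the identification $T(\pi(x),x)\equiv T(w,x)$ made in the proof in \cite{HJ}, and Assumption~\ref{asm:order} is what makes it possible. We assume nothing else about the joint law of the sets.

\paragraph{The Published Bound.}
For $\delta\in(0,1)$ and a sparsity level $s$, put
\[
\gamma=\sqrt{\frac{s(\log\ell+2\log(nr))+\log(4/\delta)}{n}}.
\]
Theorem~2 of \cite{HJ} takes Assumptions \ref{asm:dist}--\ref{asm:order} and $3\le s\le\frac9{20}\sqrt{\ell+1}$. It asserts that, with probability at least $1-\delta$, every $w\in\W$ with $\norm{w}_0\le s$ satisfies
\begin{align}
L(Q(w),D)\le{}&\Lh(w)+\frac{\norm{w}_2^2}{n}
+\sqrt{\frac{\norm{w}_2^2\log(2n\ell/\norm{w}_2^2)+\log(2n/\delta)}{2(n-1)}}\nonumber\\
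&+\sqrt{\frac1n}+M\sqrt{\frac{s\log(\ell+1)\log^3(n+1)}{n}}+3\gamma. \label{eq:published}
\end{align}
The original proof passes through the estimate $q_i(w)\le\rho$, where
\[
q_i(w)=\P_{y'\sim R(w,x_i)}[v_i(y',w)<1].
\]
To obtain it, in the treatment of the quantity called $A(w,S)$, the proof bounds $1-\P[E\cap F]$ from above by $1-\min(\P[E],\P[F])$. That inequality holds in the opposite direction.

Call $w$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\norm{w}_\infty\le1\qquad\text{or}\qquad
\beta+\frac{\norm{w}_\infty}{1+\norm{w}_\infty}\le e^{-1/(32\norm{w}_2^2)}.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$, an integer $s\ge1$, and a training set for which Assumptions \ref{asm:dist}--\ref{asm:order} hold. With probability at least $1-\delta$ over the random sets, every admissible $w\in\W$ with $\norm{w}_0\le s$ satisfies
\begin{equation}\label{eq:ours}
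L(Q(w),D)\ \le\ 1\ \le\ \Lh(w)+\sqrt{1/n}+n'\sqrt{s/n}+\gamma,
\end{equation}
and therefore satisfies eq.\eqref{eq:published}. On the same event, both bounds hold for every $w\in\W$ with $\norm{w}_0\le s$, admissible or not, such that
\begin{equation}\label{eq:miss}
q_i(w)\le\rho+\sqrt{s/n}\qquad\text{for all }i.
\end{equation}
\end{theorem}
\noindent(All proofs are in Appendix~\ref{sec:proofs}.)

\medskip
The theorem holds for each fixed training set, so it also holds when the probability is taken over $S$ as well. In the proof, Markov's inequality shows that admissibility implies eq.\eqref{eq:miss}. A set of $n'$ draws then usually contains an output of loss $1$. Finally, the sparse parameters give rise to only a limited number of distinct random variables $\Lh(w)$, so one union bound handles all of them.

The next result shows that the condition in eq.\eqref{eq:admissible} cannot be weakened.

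\begin{theorem}\label{thm:sharp}
Fix $\beta\in[0,1)$, $\delta\in(0,1)$, integers $1\le s<\ell$, and a vector $w\in\R^\ell$ with $\norm{w}_0\le s$ that is not admissible. There is a problem with five outputs and a metric distortion that fulfills Assumptions \ref{asm:dist}--\ref{asm:order} for all $n\ge\norm{w}_2^2$, and for which the probability that eq.\eqref{eq:published} holds at $w$ tends to $0$ as $n\to\infty$.
\end{theorem}

\section{Examples}

We first give a concrete failure of the published bound, and then a class of problems for which it needs no restriction to admissible parameters.

\subsection{An Example Where the Bound Fails}

The bound can fail by a constant, even for a uniform proposal. Like Theorem~\ref{thm:sharp}, the example involves a single parameter, so it does not depend on how parameters share their sets.

\begin{claim}[Uniform proposal]\label{clm:false}
Let $\ell=44$, $s=3$, $\beta=1/2$ and $w=(2,0,\dots,0)$. Let $\Y(x)=\{-n^2,\dots,n^2\}$, let the true output always be $0$, and let $\phi(x,j)=(n^2+1+j,1,\dots,1)$. For $j\ne j'$, let $d(j,j')=1/2$ if both lie in $\{0,\dots,n^2-1\}$, and $d(j,j')=1$ otherwise. Let $d(j,j)=0$. The uniform proposal fulfills Assumptions \ref{asm:dist}--\ref{asm:order}, and $L(Q(w),D)=1$. However, for fixed $\delta$ and with probability tending to $1$, the right-hand side of eq.\eqref{eq:published} is at most $1/2+o(1)$.
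\end{claim}

\subsection{Examples Where the Bound Holds for All Sparse Parameters}

When $\beta\ge1/2$, admissibility just means $\norm{w}_\infty\le1$. Larger parameters are covered if the low norm condition is imposed on the outputs of maximal distortion.

\begin{claim}[Low norm at maximal distortion]\label{clm:all}
Suppose that Assumption~\ref{asm:dist} holds with $\beta\le15/16$, and that for all $i$ and $w\in\W$,
\begin{equation}\label{eq:restricted}
\norm{\E\big[\mu(\Delta_i(y'))\,\ind{d(y_i,y')=1}\big]}_2\le\frac1{2\sqrt n}.
\end{equation}
Then eq.\eqref{eq:miss} holds for every $w\in\W$ with $\norm{w}_0\le s$.
\end{claim}

For the binary distortion $d(y,y')=\ind{y\ne y'}$, eq.\eqref{eq:restricted} is already part of Assumption~\ref{asm:norm}, because $\mu(0)=0$. So for this distortion and $\beta\le15/16$, the published theorem holds as printed. The arguments in \cite{HJ} for sparse and dense mappings also yield eq.\eqref{eq:restricted}, since they bound the expected absolute value of each entry of $\mu$.

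\section{Discussion}

We close by comparing the two proofs and placing our argument among earlier ones.

\paragraph{Comparison With the Original Proof.}
The proof in \cite{HJ} starts from the PAC-Bayes theorem and a Gaussian tail lemma, and adds a Chernoff bound for the margin. It then combines Rademacher uniform convergence with a count of linearly inducible orderings. The Rademacher complexity is estimated through a rule for maxima, the composition lemma, the Massart and Sauer--Shelah lemmas, and the VC-dimension of sparse linear classifiers. Appendix~\ref{sec:mainproof} replaces all of these by the inequalities of Markov and Hoeffding and one short induction. It also removes the restrictions on $s$. The saving does not come from admissibility: if the estimate $q_i(w)\le\rho$ of \cite{HJ} is granted, Steps 2--4 of our proof give the whole printed theorem.

\paragraph{Previous Work.}
The framework of Gaussian perturbations is due to McAllester \cite{McAllester}. From \cite{HJ} we take the idea of bounding the chance that all draws miss the outputs of loss $1$, and the union bound over supports and orderings. Their estimate of $A(w,S)$ already replaces an expected loss by $1$. Our observation is that this makes the PAC-Bayes step unnecessary. Counting the cells of an arrangement is classical \cite{Buck,Cover}, as is the use of sign patterns in learning theory \cite{GJ}.

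Ghoshal and Honorio \cite{GH} treat Gumbel perturbations. They avoid VC-dimension by counting orderings inside a Rademacher bound, and then take a separate union bound over proposals. This is the closest precedent for our Step~3, which uses one partition for both the proposal and the loss.

Bello and Honorio \cite{BH} extend \cite{HJ} to latent variables, again through PAC-Bayes and Rademacher arguments. Their preprint keeps the same form of $n'$. We recall that a later version replaces the maximum of the two failure probabilities by their sum, at the price of a bound on $\norm{w}_2$. We have not been able to confirm this, and we claim no credit for that repair. In the present setting it would require $\beta+e^{-1/(32\norm{w}_2^2)}<1$. Every such $w$ is admissible, since for $a=\norm{w}_\infty>1$ it gives
\[
\beta<\frac1{32a}<\frac1{2a}-\frac1{32a}\le e^{-1/(32\norm{w}_2^2)}-\frac a{1+a}.
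\]
We know of no earlier counterexample to the theorem and no earlier determination of its valid range.

\paragraph{Concluding Remarks.}
Whenever the assumptions alone guarantee eq.\eqref{eq:published} for a pair $(\beta,w)$, they also guarantee that its right-hand side is at least $1$ with high probability. The bound therefore does not certify a small distortion. This has no bearing on McAllester's bound, or on the experiments in \cite{HJ,Zhang14,Zhang15}. Explaining those experiments appears to require different assumptions on the proposal.

\appendix

\section{Detailed Proofs}\label{sec:proofs}

We use Hoeffding's inequality \cite{Hoeffding} in the following form. If $X$ is the average of $n$ independent random variables with values in $[0,1]$ and $t>0$, then $\P[X\le\E X-t]$ and $\P[X\ge\E X+t]$ are each at most $e^{-2nt^2}$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

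We begin with the standard counting lemma.

\begin{lemma}\label{lem:signs}
On a real affine space of dimension at most $s$, any $N$ affine functions realize at most $(2N+1)^s$ sign patterns in $\{-,0,+\}^N$.
\end{lemma}

\begin{proof}
Use induction on $N$. The cases $N=0$ and $s=0$ are trivial. The signs of the first $N-1$ functions divide the space into at most $(2N-1)^s$ convex cells. If the last function is constant, it splits no cell. Otherwise it splits only cells that meet its zero hyperplane, each into at most three pieces. By induction inside that hyperplane, there are at most $(2N-1)^{s-1}$ such cells. The total is at most $(2N-1)^s+2(2N-1)^{s-1}\le(2N+1)^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Eq.\eqref{eq:ours} is trivial if $n'>n$. In Steps 1--3 we therefore consider only $w\in\W$ with $\norm{w}_0\le s$ and $n'\le n$.

\medskip\noindent\textbf{Step 1: One draw.}
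We show that an admissible $w$ satisfies eq.\eqref{eq:miss}. Let $a=\norm{w}_\infty$ and $Z=\mu(\Delta_i(y'))\cdot w$, where $y'\sim R(w,x_i)$. Then $|Z|\le a$, and the indicator in $v_i$ vanishes exactly when $Z>1$. By Assumption~\ref{asm:dist},
\[
q_i(w)\le\beta+\P[Z>1].
\]
If $a\le1$, this gives $q_i(w)\le\beta\le\rho$. Otherwise, Assumption~\ref{asm:norm} gives $\E Z\le\norm{w}_2/(2\sqrt n)\le a\sqrt{s/n}$. Markov's inequality for $Z+a\ge0$ and eq.\eqref{eq:admissible} then give
\[
q_i(w)\le\beta+\frac{a+\E Z}{1+a}\le\rho+\sqrt{s/n}.
\]

\medskip\noindent\textbf{Step 2: One parameter.}
Let $w$ satisfy eq.\eqref{eq:miss}. The $i$-th maximum in $\Lh(w)$ is nonnegative, and it equals $1$ with probability $1-q_i(w)^{n'}$. On $[0,1]$, the map $z\mapsto z^{n'}$ is increasing and $n'$-Lipschitz, so $q_i(w)^{n'}\le\rho^{n'}+n'\sqrt{s/n}$. Hence
\begin{equation}\label{eq:mean}
\E\Lh(w)\ge1-\sqrt{1/n}-n'\sqrt{s/n}.
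\end{equation}

\medskip\noindent\textbf{Step 3: All parameters.}
For each $i$, consider the affine functions
\[
w\mapsto(\phi(x_i,y')-\phi(x_i,y''))\cdot w,\qquad
w\mapsto\norm{\Delta_i(y')}_1-\Delta_i(y')\cdot w,
\]
with one function of the first kind for each unordered pair in $\Y(x_i)$, and one of the second kind for each $y'\in\Y(x_i)$. There are at most $nr^2$ functions in all. Put two parameters in the same class if they have the same $n'$ and give these functions the same signs. The signs of the first kind determine the orderings, so parameters in one class share their random sets. The signs of the second kind determine all the losses $v_i(\cdot,w)$. Thus $\Lh(w)$ is the same random variable throughout a class.

The functions involve at most $\ell$ coordinates. On these coordinates, the $s$-sparse vectors lie in at most $\ell^s$ subspaces of dimension at most $s$. By Lemma~\ref{lem:signs}, and since $2nr^2+1\le(nr)^3$, the number of classes is at most
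\[
n\,\ell^s(2nr^2+1)^s\le\ell^s(nr)^{4s}.
\]
By Hoeffding's inequality, in each class the event $\Lh(w)\le\E\Lh(w)-\gamma$ has probability at most
\[
e^{-2n\gamma^2}=\ell^{-2s}(nr)^{-4s}(\delta/4)^2.
\]
So with probability at least $1-\delta$ it occurs in no class. Together with eq.\eqref{eq:mean} and $d\le1$, this proves eq.\eqref{eq:ours}.

\medskip\noindent\textbf{Step 4: The published constants.}
We have $n'\le\frac12M\log n+1$. Also $\log(\ell+1)\ge\frac14$, $\log(n+1)\ge1$ and $2\log(nr)\ge1$. Therefore
\[
n'\sqrt{\frac sn}\ \le\ \frac{M\log n}{2}\sqrt{\frac sn}+\sqrt{\frac sn}
\ \le\ M\sqrt{\frac{s\log(\ell+1)\log^3(n+1)}{n}}+\gamma.
\]
The remaining terms of eq.\eqref{eq:published} are nonnegative, so eq.\eqref{eq:ours} implies eq.\eqref{eq:published}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

In this proof and the next, the input is uniform on $[0,1]$, nothing else depends on it, and the true output is $0$. We drop the index $i$ and take $\W=\{z\in\R^\ell:0<\norm{z}_2\le\sqrt n\}$. The proposals do not depend on the parameter, so Assumption~\ref{asm:order} holds.

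\begin{proof}
Let $a=\norm{w}_\infty>1$. Since $s<\ell$, we may number the coordinates so that $|w_1|=a$ and $w_2=0$. We treat $w_1=a$. For $w_1=-a$, reverse the sign of the first coordinate throughout.

We have $\rho\ge1-1/(32a^2)>a/(1+a)$. Since $w$ is not admissible, we also have $\rho<\beta+a/(1+a)$. So we can choose a rational $\theta$, and then a real $q$, with
\[
\frac12<\theta<\frac a{1+a}<\rho<q<\min(1,\beta+\theta).
\]
Put $u=(1-\theta)/\theta$, so that $1/a<u<1$. Let $h$ be a positive integer such that $hu$ is an integer. The table defines five outputs. It lists the first two coordinates of $\Delta$, and the others are zero.
\[
\begin{array}{c|ccccc}
y' & 0 & 1 & 2 & 3 & 4\\\hline
\Delta(y') & (0,0) & (-1,0) & (-2,0) & h(u,\,1-u) & 2h(u,\,u-1)\\
R_0(y') & 0 & q-\theta & 1-q & \theta/2 & \theta/2\\
d(0,y') & 0 & 1/2 & 1 & 1 & 1\\
v(y',w) & 0 & 1/2 & 1 & 0 & 0
\end{array}
\]
These differences arise from the positive integer features $\phi(x,y')=(2h+1)(1,\dots,1)-\Delta(y')$. We make $d$ a metric by giving distance $1$ to every pair of distinct outputs other than $\{0,1\}$. The last row follows from $au>1$.

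\medskip\noindent\textbf{The assumptions hold.}
Let $\eta=\beta+\theta-q\in(0,1)$. The proposal returns $0$ with probability $\eta$ and otherwise draws from $R_0$, so it has full support. We have $\P[d(0,y')<1]\le\eta+q-\theta=\beta$, which is Assumption~\ref{asm:dist}. Under $R_0$, the mean of $\mu(\Delta)$ is $(\theta u-(1-\theta),\,0)=0$. Since $\mu(0)=0$, Assumption~\ref{asm:norm} follows.

\medskip\noindent\textbf{The Gibbs distortion is $1$.}
The decoder $f_{w'}$ minimizes $\Delta(y')\cdot w'$. If $w'_1>0$, output $2$ is strictly better than outputs $0$ and $1$. If $w'_1<0$, one of outputs $3$ and $4$ has a negative value, while outputs $0$ and $1$ have nonnegative values. Almost surely $w'_1\ne0$, so $L(Q(w),D)=1$.

\medskip\noindent\textbf{The sampled loss is too small.}
Let $\kappa=\frac M2\log(1/q)$. Since $q>\rho=e^{-1/M}$, we have $\kappa<1/2$. Each random set misses output $2$ with probability at least $q^{n'}\ge q\,n^{-\kappa}$, and then its maximum loss is at most $1/2$. Thus $\E\Lh(w)\le1-\frac q2n^{-\kappa}$. By Hoeffding's inequality,
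\[
\P\Big[\Lh(w)\ge1-\frac q4n^{-\kappa}\Big]\le\exp\big(-q^2n^{1-2\kappa}/8\big)\longrightarrow0.
\]
The other terms on the right of eq.\eqref{eq:published} sum to $O(n^{-1/2}\log^{3/2}n)=o(n^{-\kappa})$. With probability tending to $1$, the right-hand side is therefore less than $1$.
\end{proof}

\subsection{Proof of Claim \ref{clm:false}}

\begin{proof}
The choice $s=3$ is allowed, since $3\le\frac9{20}\sqrt{45}$. Of the $r=2n^2+1$ outputs, $n^2+1$ have distortion $1$, which gives Assumption~\ref{asm:dist}. We have $\Delta(j)=(-j,0,\dots,0)$, so $\E[\mu(\Delta)]=0$ by symmetry. This gives Assumption~\ref{asm:norm}, and $w\in\W$ once $n\ge4$.

When $w'_1\ne0$, the decoder $f_{w'}$ returns $n^2$ or $-n^2$. Both have distortion $1$, so $L(Q(w),D)=1$.

On the other hand, $\norm{\Delta(j)}_1-\Delta(j)\cdot w=|j|+2j$ is negative for $j<0$. Hence $n^2$ is the only output whose loss exceeds $1/2$. Since $n'=\lceil64\log n\rceil$, this output is drawn at all with probability at most $nn'/(2n^2+1)\to0$. Outside that event, $\Lh(w)\le1/2$. The other terms on the right of eq.\eqref{eq:published} sum to $O(n^{-1/2}\log^{3/2}n)$.
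\end{proof}

\subsection{Proof of Claim \ref{clm:all}}

\begin{proof}
Take $a$ and $Z$ as in Step~1, which already settles the case $a\le1$. Let $a>1$ and $I=\ind{d(y_i,y')=1}$. Checking the three cases $I=0$, $(I=1,\,Z>1)$ and $(I=1,\,Z\le1)$ shows that
\[
IZ\ge I-(1+a)\,\ind{v_i(y',w)=1}.
\]
We have $\E I\ge1/16$, and eq.\eqref{eq:restricted} gives $\E[IZ]\le a\sqrt{s/n}$. Taking expectations, and using $1+a\le2\norm{w}_2^2$, we obtain
\[
1-q_i(w)\ \ge\ \frac{1/16-a\sqrt{s/n}}{1+a}\ \ge\ \frac1{32\norm{w}_2^2}-\sqrt{s/n}\ \ge\ 1-\rho-\sqrt{s/n}.
\]
This is eq.\eqref{eq:miss}.
\end{proof}

\end{document}
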